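# Stochastic Versus Deterministic Choice of Basis Functions: A Sharp Quadratic Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— The random vector functional-link (RVFL) net rests on the thesis that random basis functions can be more efficient than any basis functions fixed in advance. In the mean-square norm this is false. We determine how far it is true in general norms. The two main results are: 1) whatever mean accuracy $n$ random basis functions achieve on a compact class, $7n^2$ fixed ones achieve up to a constant factor, and 2) the order $n^2$ cannot be lowered. More generally, the largest advantage of $n$ random over $m$ fixed basis functions is $n/\sqrt m$ for $8n\le m\le n^2$, up to a logarithm of $n^2/m$. Thus stochastic choice can double the exponent of convergence, and can do no more. The quadratic gain occurs for one hidden layer nets in the uniform norm, with any usual activation function, against every deterministic choice of hidden weights. It uses dependent nodes. A smaller but unbounded gain is obtained with independent nodes.**

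## I. Introduction

This paper determines how much can be gained by drawing the basis functions of an approximation at random instead of fixing them in advance. The question comes from Igelnik and Pao [1]. Their RVFL net on $I^d=[0,1]^d$ is

$$f_n(x)=\sum_{k=1}^n a_k\,g(w_k\cdot x+b_k) \tag{1}$$

where $w_k,b_k$ are random and only the $a_k$ are fitted. They contrasted an error of order $1/\sqrt n$ for this net with the slow convergence imposed on fixed basis functions by lower bounds such as Barron's [2]. Their convergence theorem was later corrected by Needell *et al.* [3]. Our subject is the contrast itself.

For a fair comparison, one distribution must serve a whole class of functions, just as one fixed basis must. Let $F$ be a compact subset of a real Banach space $X$, and put

$$d_m(F)=\inf_{\dim U\le m}\ \sup_{f\in F}\operatorname{dist}(f,U),\qquad s_n(F)=\inf_{\dim V\le n}\ \sup_{f\in F}\mathbb E\operatorname{dist}(f,V). \tag{2}$$

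Here $U$ is a fixed subspace of $X$, and $V$ is a random subspace for which the distances are measurable. The first quantity is the Kolmogorov width [4]. We call the second the *stochastic width*. Clearly $s_n\le d_n$.

Consider first a Hilbert space, where the argument is folklore. Let $A=\mathbb E P_V$ be the mean of the orthogonal projection onto $V$. Its trace is at most $n$, so the eigenvectors with eigenvalues above $1/2$ span a space $U$ of dimension at most $2n$. Moreover,
$$\tfrac12\operatorname{dist}(f,U)\le\|f-Af\|\le\mathbb E\operatorname{dist}(f,V).$$
Hence

$$d_{2n}(F)\le 2s_n(F). \tag{3}$$

The unit ball of Lipschitz functions has widths of order $n^{-1/d}$ in $L_2(I^d)$. So for $d\ge3$ no distribution gives the rate $1/\sqrt n$ uniformly on that ball. Related mean-square arguments underlie the lower bounds for random features in [5], [6].

Much less is known in other norms. Randomization helps when the *coefficients* must be computed from few measurements. This was shown by Mathé [7], and Krieg, Novak, and Ullrich [8] bound the largest such gain. In the Sobolev examples of [7], however, Kashin's theorem [9] already provides an equally good fixed subspace. Kamath, Montasser, and Srebro [5] separate random from fixed features in classification, but there the fixed features must be exact.

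For (2), the best general bound we know follows from (3) and the comparison of Kolmogorov and Hilbert numbers in [8, Sec. 6.2.1]. It says that the exponent of convergence improves by at most one. We know of no earlier example in which it improves at all.

Our results are given in four theorems. Theorem 1 limits the advantage of stochastic choice in every norm. Theorem 2 shows that the limit is reached. Theorem 3 turns this into different convergence rates on a single class. Theorem 4 treats independent basis functions.

Section II states the results. Section III explains the ideas and proves the corollaries. Section IV discusses their meaning for networks, and Section V lists what remains open. The theorems are proved in the Appendix.

## II. Main Results

The letters $c,C$ denote positive absolute constants, except in Theorem 3, where they may depend on the exponents.

*Theorem 1:* For every Banach space $X$, every compact $F\subset X$, and every $n\ge1$,

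$$d_{7n^2}(F)\le 22\,s_n(F),\qquad d_{8n}(F)\le 15\sqrt n\,s_n(F). \tag{4}$$

For $8n\le m\le n^2$,

$$d_m(F)\le C\,\frac n{\sqrt m}\,\sqrt{\log\frac{2n^2}m}\ \,s_n(F). \tag{5}$$

Moreover, if a random subspace $V$ of dimension at most $n$ has mean errors at most $\eta>0$ on $F$, then a sum of at most $7n$ realizations of $V$ approximates all of $F$ within $22\eta$.

The principal result is that these losses actually occur.

*Theorem 2:* For all positive integers $h\le m\le h^2$ there are a normed space $X$ of dimension at most $8h^3$ and a finite subset $F$ of its unit ball such that $d_{4m}(F)=0$ and

$$d_m(F)\ge\frac14,\qquad s_n(F)\le C\sqrt{\frac{m}{hn}\log\frac{2h^2}m}\quad\text{for all } n\ge h. \tag{6}$$

Take $h=n$ and write $\Lambda=\log(2n^2/m)$. For $8n\le m\le n^2$ the two theorems give

$$\frac{c}{\sqrt\Lambda}\,\frac n{\sqrt m}\ \le\ \sup_{X,F}\frac{d_m(F)}{s_n(F)}\ \le\ C\sqrt\Lambda\,\frac n{\sqrt m}. \tag{7}$$

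When $m$ is proportional to $n^2$, $\Lambda$ is constant. Therefore, for any fixed factor $\lambda\ge22$, *the number of fixed basis functions needed to match $n$ random ones within the factor $\lambda$ is, in the worst case, exactly of order $n^2$.*

At the other end of (7), $n$ random basis functions can have error $O(\sqrt{\log n/n})$ on a class on which any $8n$ fixed ones have error at least $1/4$.

By (4), $s_n(F)=O(n^{-\alpha})$ implies $d_n(F)=O(n^{-\beta})$ with $\beta=\max(\alpha/2,\alpha-1/2)$. So the exponent is at most doubled, and is raised by at most $1/2$. Neither statement can be improved.

*Theorem 3:* Each of the following holds for some compact subset $F$ of a Banach space.

1. For given $0<\alpha<1/2$: $s_n(F)\asymp n^{-\alpha}$ and $d_n(F)\asymp n^{-\alpha/2}$.
2. $s_n(F)\le C/\sqrt n$ for all $n$, and $d_n(F)\ge cn^{-1/4}$ for infinitely many $n$.
3. For given $\alpha\ge1/2$ and $\beta>\alpha-\alpha/(2\alpha+1)$: $s_n(F)\le Cn^{-\alpha}$ and $d_n(F)\ge cn^{-\beta}$ for all $n$.

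The basis functions in these examples are dependent. In [1] they are independent and uniformly distributed. That scheme, too, can beat every fixed basis by an unbounded factor.

*Theorem 4:* Let $n$ be large and let $T$ be an integer with $\log n\le T\le n^{1/100}$. There are a norm on some $\mathbb R^M$ and a finite set $F\subset\mathbb R^M$ such that the span $V$ of $n$ independent, uniformly chosen coordinate vectors satisfies

$$\sup_{f\in F}\mathbb E\operatorname{dist}(f,V)\le5,\qquad\text{while}\qquad d_{Tn}(F)\ge\frac{\log n}{40\log T}. \tag{8}$$

We now return to the nets (1). Errors are measured in the uniform norm on a compact $K\subset I^d$, with the best output weights $a_k$.

*Corollary 1:* Let $g$ be continuous, with a nonzero derivative at some point.

1. If a random hidden layer of $n$ nodes, with any joint distribution, has mean errors at most $\eta>0$ on a compact $F\subset C(K)$, then some fixed layer of $7n^2$ nodes has error at most $22\eta$ on $F$.
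2. Let $n\le m\le n^2$. There are $d\le8n^3$, a convex compact $K\subset I^d$, and a finite class $F$ of affine functions bounded by one on $K$ with the following properties. A random layer of $n$ nodes and one constant node has mean errors at most $C\sqrt{m\Lambda}/n$. Yet for any $w_1,\dots,w_m\in\mathbb R^d$ there is $f\in F$ such that, for every function $\Psi$,
$$\sup_{x\in K}|f(x)-\Psi(w_1\cdot x,\dots,w_m\cdot x)|\ge\tfrac14. \tag{9}$$
3. For $n,T$ as in Theorem 4, there are $d$, $K$, and a finite class of affine functions on which $n$ independent, identically distributed nodes and one constant node have mean errors at most $6$, while (9) holds with $m=Tn$ and with $\log n/(40\log T)$ in place of $1/4$.

The results also compare worst-case widths with average widths, for which see [10].

*Corollary 2:* With the supremum taken over probability measures $\mu$ on $F$,

$$s_n(F)=\sup_\mu\ \inf_{\dim U\le n}\int\operatorname{dist}(f,U)\,d\mu(f). \tag{10}$$

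Thus (7) also describes the largest gap between the Kolmogorov width and the average width under the hardest prior.

## III. Sketch of the Proofs

All the proofs use the Hahn–Banach formula

$$\operatorname{dist}(f,U)=\max\{\ell(f):\ \|\ell\|\le1,\ \ell|_U=0\}. \tag{11}$$

For Theorem 1, note that a sum of $T$ realizations of $V$ approximates all but a fraction $2^{-T}$ of the class, under any given measure. We choose the measure so that the mean of $\ell^{2k}$ controls its maximum on each realization. Such measures are supplied by the Kiefer–Wolfowitz theorem [11]. The idea of applying this kind of extremal argument to powers of linear functionals is taken from Barvinok [12].

For Theorem 2, we divide the coordinates of $\mathbb R^M$ into blocks. Each target has a *label*, which is a small set of forbidden blocks, and a random sign vector in every other block. As in Gluskin's method [13], the norm is built from the random vectors. It makes all the sign vectors of one target, suitably scaled, close to that target. A random block is therefore a good subspace for any given target.

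A fixed subspace may mix the blocks arbitrarily, and this is the main difficulty. A variant of Lewis's change of density [14] shows that, after rescaling, an $m$-dimensional subspace fills at most half of each block, apart from blocks of total size at most $2m$. We take a target whose label is exactly this exceptional set. We then correct its sign vector to a functional that annihilates the subspace. A counting argument makes one choice of signs work for all subspaces.

Theorem 3 follows by taking direct sums. Theorem 4 uses the same change of density with blocks of size one, together with a random-sign estimate as in [15] and the polynomial designs of [16].

*Proof of Corollary 1:* Part 1 is the last assertion of Theorem 1 with $X=C(K)$.

In the examples of Theorems 2 and 4, $X=\mathbb R^M$ and $V$ is spanned by coordinate vectors $e_z$. Let $W$ be the dual unit ball and $x_0$ the center of $I^M$. Choose $\rho>0$ so that $K=x_0+\rho W\subset I^M$. For $v\in\mathbb R^M$ put $\hat v(x)=v\cdot(x-x_0)/\rho$. Then $\|\hat v\|_{C(K)}=\|v\|$, and we take the class $\{\hat f:f\in F\}$.

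If $g'(b)\ne0$, then
$$\frac{g(b+t\hat e_z)-g(b)}{t\,g'(b)}\longrightarrow\hat e_z\quad\text{uniformly on }K\text{ as }t\to0.$$
Replace each $e_z$ by the node $g(b+t\hat e_z)$ and add a nonzero constant node. There are finitely many targets and realizations, so for small $t$ the errors increase by as little as we please.

Given $w_1,\dots,w_m$, apply (11) to their span. We obtain $f\in F$ and $\ell\in W$ with $w_k\cdot\ell=0$ for all $k$ and $f\cdot\ell\ge d_m(F)$. Any function of the $w_k\cdot x$ takes the same value at the two points $x_0\pm\rho\ell$, where $\hat f$ takes the values $\pm f\cdot\ell$. This proves parts 2 and 3. ∎

*Proof of Corollary 2:* Averaging over $V$ shows that the right side of (10) is at most $s_n(F)$.

Conversely, let $F$ be finite. The vectors $(\mathbb E\operatorname{dist}(f,V))_{f\in F}$ form a convex set disjoint from the open convex set $\{y:\max_fy_f<s_n(F)\}$. A separating functional, after normalization, is a probability measure $\mu$ with $\int\operatorname{dist}(f,U)\,d\mu\ge s_n(F)$ whenever $\dim U\le n$. For compact $F$, pass to finite $\delta$-nets and let $\delta\to0$. ∎

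## IV. Explanation of the Use in Applications

Table I summarizes the cost of replacing $n$ random basis functions by fixed ones. The entries are worst-case orders, not measurements.

**TABLE I. Cost of Fixing the Basis Functions**

| Setting | Number needed for a constant loss | Loss with $8n$ functions |
|---|---|---|
| Hilbert norm, any fixed basis | $n$ | constant |
| General norm, any fixed basis | $n^2$ | between $\sqrt{n/\log n}$ and $\sqrt n$ |
| Uniform norm on $K$, fixed nodes (1) | $n^2$ | at least $\sqrt{n/\log n}$ |

A hidden layer is often frozen and reused for targets that are selected later. A bound on the mean error for each separate target does not cover this use. Corollary 1 shows that a suitable frozen layer of quadratic size always exists, and that this size can be necessary. Since $\Psi$ in (9) is arbitrary, training further layers on top of the frozen one does not remove the obstacle.

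The randomization that achieves the gain is simple. It selects one of $n$ groups of inputs and places one node on each input of that group.

Corollary 2 concerns bases fitted to a distribution of targets. A class may admit a good $n$-dimensional space for every such distribution and still require order $n^2$ dimensions in the worst case. Hence averaging over one prior cannot in general give sharp lower bounds for Kolmogorov widths.

## V. Conclusions and Recommendations

Stochastic choice of basis functions can be more efficient than every deterministic choice, and the largest saving is exactly quadratic. It can turn the rate $n^{-1/4}$ into the Monte-Carlo rate $n^{-1/2}$. In no norm can it turn an exponential number of basis functions into a polynomial number, if a constant factor in accuracy is allowed.

Some questions remain open. The two sides of (7) differ by the factor $\Lambda$, and for a given $\alpha>1/2$ we have not found the largest gain in the exponent.

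The norms in Theorems 2–4 are constructed for the purpose. In the uniform norm, our lower bound covers all fixed first layers of the form (1), but not all systems of continuous functions, because widths can decrease when the ambient space is enlarged [17]. We recommend for further study the comparison of $s_n$ and $d_n$ in $C(I^d)$ itself and in $L_1$.

## Appendix

Below, $|\cdot|$ is the Euclidean norm of a vector, and $\|G\|$ is the Euclidean operator norm of a matrix.

### Proof of Theorem 1

*Lemma 1 (Kiefer and Wolfowitz [11]):* Let $\mathcal P$ be a linear space of real functions on a finite nonempty set $S$, with $\dim\mathcal P\le D$. There is a probability measure $\nu$ on $S$ such that $\max_SP^2\le D\int P^2d\nu$ for all $P\in\mathcal P$.

*Step 1: Reduction to a finite problem.* By scaling, it suffices to treat a random $V$ with $\mathbb E\operatorname{dist}(f,V)\le1$ on $F$. Let $F_0\subset F$ be a finite $1$-net.

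The random set $\{f\in F_0:\operatorname{dist}(f,V)\le2\}$ takes finitely many values $S_i$ with positive probabilities $\pi_i$. For each value choose a corresponding realization $V_i$. For $f\in S_i$ choose $v_i(f)\in V_i$ with $\|f-v_i(f)\|\le2$. Markov's inequality gives

$$q_f:=\sum_{i:\,f\in S_i}\pi_i\ge\tfrac12,\qquad f\in F_0.$$

If some $S_i$ is empty, the corresponding measure $\nu_i$ below is taken to be zero.

*Step 2: $d_{8n}(F)\le15\sqrt n$.* The functions $f\mapsto\ell(v_i(f))$, $\ell\in X^*$, form a space $\mathcal P_i$ on $S_i$ of dimension at most $n$. Let $\nu_i$ be given by Lemma 1. Make $\mathcal H=\bigoplus_i\mathcal P_i$ a Hilbert space with

$$\|P\|_{\mathcal H}^2=n\sum_i\pi_i\int P_i^2\,d\nu_i .$$

For $f\in F_0$ define $a_f(P)=q_f^{-1}\sum_{i:f\in S_i}\pi_iP_i(f)$. Jensen's inequality and Lemma 1 give $a_f(P)^2\le2\|P\|_{\mathcal H}^2$. Hence the quadratic form

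$$Q(P)=n\sum_i\pi_i\int a_f(P)^2\,d\nu_i(f)$$

has trace at most $2n$. Its eigenvectors with eigenvalues above $1/4$ span a space $\mathcal H_0$ of dimension at most $8n$. Let

$$U=\Big\{\sum_i\pi_i\int R_i(f)\,v_i(f)\,d\nu_i(f):\ R\in\mathcal H_0\Big\}\subset X.$$

Suppose that $\|\ell\|\le1$ and $\ell|_U=0$, and put $P_i=\ell\circ v_i$. Then $P\perp\mathcal H_0$, so $Q(P)\le\|P\|_{\mathcal H}^2/4$. Also $|\ell(f)-a_f(P)|\le2$, and hence $|P_i(f)-a_f(P)|\le4$ on $S_i$. The triangle inequality gives

$$\|P\|_{\mathcal H}\le\sqrt{Q(P)}+4\sqrt n\le\tfrac12\|P\|_{\mathcal H}+4\sqrt n .$$

Thus $\|P\|_{\mathcal H}\le8\sqrt n$, and $|\ell(f)|\le2+8\sqrt{2n}$ on $F_0$. By (11), $U$ approximates $F$ within $3+8\sqrt{2n}\le15\sqrt n$.

*Step 3: If $k,T$ are integers with $1\le k\le n$ and $T\ge k\log_2(32en/k)$, then a sum of $T$ of the $V_i$ approximates $F$ within $22\sqrt{n/k}$.*

The functions $f\mapsto\ell(v_i(f))^k$ span a space of dimension at most
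$$D=\binom{n+k-1}k\le(2en/k)^k.$$
Let $\nu_i$ now be the measure of Lemma 1 for this space, and put $\nu=\sum_i\pi_i\nu_i$.

Draw $T$ independent indices with probabilities $\pi_i$. A given $f$ lies in none of the selected $S_i$ with probability at most $2^{-T}$. So for some selection the missed elements have $\nu$-measure at most $2^{-T}$. Let $U$ be the sum of the selected spaces.

Suppose that $\|\ell\|\le1$ and $\ell|_U=0$. Let $B=|\ell(f_0)|$ be the maximum of $|\ell|$ on $F_0$, and assume $B\ge6$. For $f\in S_i$ we always have $|\ell(v_i(f))|\le B+2\le2(B-2)$. If $f$ is not missed, then $|\ell(v_i(f))|\le4$.

Apply Lemma 1 for each $i$ with $f_0\in S_i$, multiply by $\pi_i$, and add. This gives

$$\tfrac12(B-2)^{2k}\le D\big[4^{2k}+2^{-T}4^k(B-2)^{2k}\big].$$

Our assumption on $T$ implies $2^{-T}4^kD\le1/4$. Therefore $B\le2+8\sqrt{2en/k}$, and this also holds if $B<6$. By (11), the error on $F$ is at most $3+8\sqrt{2en/k}\le22\sqrt{n/k}$.

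*Step 4: Conclusion.* The choice $k=n$, $T=7n$ gives the first inequality in (4) and the last assertion of the theorem.

For (5), put $T=\lfloor m/n\rfloor$ and $\Lambda'=\log(2n/T)$, so that $\log2\le\Lambda'\le2\Lambda$. Let $k=\lfloor cT/\Lambda'\rfloor$ with $c$ small. If $k\ge1$, then $k\le n$ and

$$k\log_2\frac{32en}k\le\frac{cT}{\Lambda'\log2}\Big(\Lambda'+\log\frac{16e\Lambda'}c\Big)\le T,$$

so Step 3 gives (5). If $k=0$, then $\sqrt n\le C\sqrt{n\Lambda'/T}$, and Step 2 gives (5). ∎

### Proof of Theorem 2

Suppose that the coordinates of $\mathbb R^M$ are partitioned into blocks indexed by $i$. Write $\operatorname{tr}_iG$ for the sum of the diagonal entries of $G$ in block $i$.

*Lemma 2:* Let $U\subset\mathbb R^M$ have dimension at most $m$, and let $\theta_i>0$. There are numbers $\omega_i\ge1$ with the following property. Let $S$ be the diagonal matrix equal to $\omega_i^{-1/2}$ on block $i$, let $\Pi$ be the orthogonal projection onto $SU$, and let $H=\{i:\omega_i>1\}$. Then

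$$\operatorname{tr}_i\Pi\le\theta_i\omega_i\ \text{ for all }i,\qquad\sum_{i\in H}\theta_i\le m, \tag{12}$$

and the range of $S(I-\Pi)$ is orthogonal to $U$.

*Proof:* We may assume $U\ne\{0\}$. Let the columns of $A$ be a basis of $U$, and let $A_i$ consist of the rows of $A$ in block $i$. Over $\omega_i\ge1$, minimize

$$\Phi(\omega)=\log\det\Big(\sum_i\omega_i^{-1}A_i^TA_i\Big)+\sum_i\theta_i\omega_i .$$

The first term is at least $\log\det(A^TA)-m\log\max_i\omega_i$, so a minimum exists. Since $\Pi=SA(A^TS^2A)^{-1}A^TS$, differentiation gives

$$\omega_i\,\partial\Phi/\partial\omega_i=\theta_i\omega_i-\operatorname{tr}_i\Pi .$$

At the minimum this is nonnegative for all $i$ and zero for $i\in H$. As $\operatorname{tr}\Pi\le m$, (12) follows. Finally, $S(I-\Pi)y\cdot u=(I-\Pi)y\cdot Su=0$ for $u\in U$. ∎

We may assume that $h$ is large. For bounded $h$, the coordinate vectors of Euclidean $\mathbb R^{4m}$ satisfy the theorem with a suitable $C$.

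*Step 1: Blocks and labels.* Put $T=m/h\in[1,h]$ and $\sigma=T\log(2h/T)$. This expression is concave in $T$, with maximum $2h/e$. Hence

$$\log 2h\le\sigma\le h,\qquad T\le2\sigma .$$

Let $J$ be the least integer with $2^Jh>2m$. For each $0\le j<J$, take $h$ blocks of size $2^jh$. Add one block, denoted by $*$, of size $2^Jh\le4m$. Let $n_i$ be the size of block $i$. The total dimension satisfies $M\le4m(h+1)\le8h^3\le e^{3\sigma}$. Put

$$\varepsilon_i=C_0\sqrt{\sigma/n_i}$$

with an absolute constant $C_0\ge4$ chosen in Step 2. Then $\varepsilon_*\le\varepsilon_i$ for all $i$, and $\varepsilon_*\le C_0\sqrt{\log(2h)/(2h)}\le1/2$ for large $h$.

A *label* is a set of blocks of total size at most $2m$. No label contains $*$. With $x=T/(2h)\le1/2$, the number of labels is at most

$$x^{-2T}\prod_{j<J}(1+x^{2^j})^h\le e^{2\sigma+2hx}\le e^{4\sigma}.$$

Take an index set $\mathcal A$ containing $R=M^3$ indices for each label, and denote the label of $a\in\mathcal A$ by $H_a$. Then $N=|\mathcal A|\le e^{13\sigma}$.

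Let $\xi^a\in\mathbb R^M$ vanish on the blocks of $H_a$ and have entries $\pm1$ elsewhere. Let $\xi^a_i$ agree with $\xi^a$ on block $i$ and vanish elsewhere.

*Step 2: The signs can be chosen with the following property. For every label $H$ and every matrix $G$ with $\|G\|\le2$, there is $a$ with $H_a=H$ such that*

$$\big|G\xi^a\cdot\xi^b_i-\delta_{ab}\operatorname{tr}_iG\big|\le\varepsilon_in_i\quad\text{for all }b\in\mathcal A,\ i\notin H_b. \tag{13}$$

Choose all signs independently and uniformly. First fix $G$ and $H$. Call the ordered pair $(a,b)$ *bad* if, for some $i\notin H_b$, the left side of (13) exceeds

$$t_i=\tfrac12\varepsilon_in_i=\tfrac12C_0\sqrt{\sigma n_i}.$$

If $a\ne b$, condition on all vectors except $\xi^a$. Since $|G^T\xi^b_i|\le2\sqrt{n_i}$, Hoeffding's inequality bounds the probability of exceeding $t_i$ by $2\exp(-C_0^2\sigma/32)$.

If $a=b$, use the Hanson–Wright inequality [18]. It states that, for a vector $\xi$ of independent signs,

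$$\mathbb P\big(|\xi^TA\xi-\operatorname{tr}A|>t\big)\le2\exp\Big[-c\min\Big(\frac{t^2}{\|A\|_{HS}^2},\frac t{\|A\|}\Big)\Big].$$

Our matrix is $G$, restricted to the coordinates outside $H_a$, with the rows outside block $i$ set to zero. It has trace $\operatorname{tr}_iG$, norm at most $2$, and squared Hilbert–Schmidt norm at most $4n_i$. Since $n_i\ge\sigma$, the probability of exceeding $t_i$ is at most $2\exp(-c'C_0\sigma)$.

There are at most $e^{3\sigma}$ blocks. So for large $C_0$, any pair $(a,b)$ is bad with probability at most $p=1/(4N^2)$, conditionally on all vectors other than $\xi^a$.

Suppose that each of the $R$ indices $a$ with label $H$ has a bad partner $b(a)$. There are at most $N^R$ maps $a\mapsto b(a)$. Fix one, and delete one arrow from each of its cycles of length at least two. The cycles are disjoint, so at least $R/2$ arrows remain. Apart from loops, they form an acyclic graph.

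We can therefore expose the vectors one at a time so that, for every remaining arrow that is not a loop, $\xi^{b(a)}$ precedes $\xi^a$. Whether $(a,b(a))$ is bad is then decided when $\xi^a$ is exposed, and has conditional probability at most $p$. Hence the probability that every index with label $H$ has a bad partner is at most

$$N^Rp^{R/2}=2^{-R}.$$

The ball $\{\|G\|\le2\}$ has an $M^{-1/2}$-net of at most $(5\sqrt M)^{M^2}$ elements, and there are at most $2^M$ labels. For large $M$,
$$2^M(5\sqrt M)^{M^2}2^{-M^3}<1.$$
So one choice of signs works for all labels and all matrices of the net, with $t_i$ on the right of (13). Changing $G$ by at most $M^{-1/2}$ in norm changes the left side by at most $2\sqrt{n_i}\le t_i$. This proves (13).

*Step 3: The space and the class.* Fix such signs. Put $c^a_i=\xi^a_i/n_i$, $f^a=c^a_*$, and $F=\{f^a:a\in\mathcal A\}$. Let $W$ be the set of $\ell\in\mathbb R^M$ satisfying

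$$|\ell|\le\sqrt M,\qquad|\ell\cdot f^b|\le1,\qquad|\ell\cdot(f^b-c^b_i)|\le\varepsilon_i\qquad(b\in\mathcal A,\ i\notin H_b).$$

This is a symmetric convex body. Let $X$ be $\mathbb R^M$ with the norm $\|v\|=\max_{\ell\in W}\ell\cdot v$. Then $\|f^a\|\le1$, and $\|f^a-c^a_i\|\le\varepsilon_i$ for $i\notin H_a$. Since $F$ is supported on block $*$, we have $d_{4m}(F)=0$.

*Step 4: The stochastic width.* For $n\ge2^Jh$ we have $s_n(F)=0$. Otherwise, let $r=2^jh$ satisfy $r\le n<2r$. Let $V$ be the coordinate space of a uniformly chosen block of size $r$.

A label contains at most $2m/r$ of these $h$ blocks. So the chosen block belongs to $H_a$ with probability at most $2T/r\le4\sigma/r\le4\sqrt{\sigma/r}$. Consequently

$$\mathbb E\operatorname{dist}(f^a,V)\le(C_0+4)\sqrt{\sigma/r}\le C\sqrt{\sigma/n}.$$

This is the second inequality in (6).

*Step 5: The Kolmogorov width.* Let $\dim U\le m$, and apply Lemma 2 with $\theta_i=n_i/2$. By (12), $H$ is a label, and $\operatorname{tr}_i\Pi\le n_i/2$ for $i\notin H$.

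Let $\Gamma$ be diagonal, equal to $(1-\operatorname{tr}_i\Pi/n_i)^{-1}\in[1,2]$ on each block $i\notin H$ and to zero elsewhere. Put

$$G=S(I-\Pi)\Gamma .$$

Then $\|G\|\le2$, and the range of $G$ is orthogonal to $U$. Since $S$ is the identity outside $H$, we have $\operatorname{tr}_iG=n_i$ for $i\notin H$. Step 2 provides $a$ with $H_a=H$ and

$$|G\xi^a\cdot c^b_i-\delta_{ab}|\le\varepsilon_i\qquad(b\in\mathcal A,\ i\notin H_b).$$

The vector $\ell=\frac12G\xi^a$ therefore satisfies

$$|\ell|\le\sqrt M,\qquad|\ell\cdot f^b|\le\frac{1+\varepsilon_*}2\le1,\qquad|\ell\cdot(f^b-c^b_i)|\le\frac{\varepsilon_*+\varepsilon_i}2\le\varepsilon_i .$$

So $\ell\in W$ and $\ell\perp U$. It follows that $\operatorname{dist}(f^a,U)\ge\ell\cdot f^a\ge(1-\varepsilon_*)/2\ge1/4$. ∎

### Proof of Theorem 3

Let $(X_k,F_k)$ be given by Theorem 2 with parameters $h_k,m_k$, and let $\lambda_k\downarrow0$. In the $\ell_2$-sum of the $X_k$, the set $F=\{0\}\cup\bigcup_k\lambda_kF_k$ is compact. Projecting onto a summand, and adding random subspaces of the summands, we obtain

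$$d_{m_k}(F)\ge\lambda_k/4,\qquad s_n(F)\le\sup_k\lambda_ks_{r_k}(F_k)\quad\text{whenever }\sum_kr_k\le n. \tag{14}$$

Here $s_0(F_k)\le1$.

*Part 1.* Take $h_k=2^k$, $m_k=4^k$, and $\lambda_k=2^{-\alpha k}$. Then $d_n(F)\ge cn^{-\alpha/2}$, and $s_r(F_k)\le C\sqrt{2^k/r}$ for $r\ge2^k$.

Given an integer $q$, put $r_k=\lceil2^k2^{2\alpha(q-k)}\rceil$ for $k\le q$ and $r_k=0$ otherwise. Since $\alpha<1/2$, we have $\sum r_k\le C2^q$. The supremum in (14) is at most $C2^{-\alpha q}$. Thus $s_n(F)\le Cn^{-\alpha}$. The two reverse estimates follow from $d_{7n^2}\le22s_n$.

*Part 2.* Use the same parameters with $\alpha=1/2$, but keep only $k=1,2,4,8,\dots$. Put $r_k=4^{k+1}$ for $k\le q/2$, which gives zero error on those summands. Put $r_k=2^q$ for the one retained $k$ in $(q/2,q]$, and $r_k=0$ for $k>q$. Then $\sum r_k\le C2^q$, and the error is at most $C2^{-q/2}$. The lower bound holds at $n=m_k$.

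*Part 3.* Since $\beta>2\alpha^2/(2\alpha+1)$, we can choose $\alpha'>\alpha$ and $\gamma$ with
$$2\alpha'/(2\alpha'+1)<\gamma<1,\qquad \alpha'\gamma\le\beta.$$
Take $m_k=2^k$, $h_k=\lceil m_k^\gamma\rceil$, and $\lambda_k=h_k^{-\alpha'}$. Then $d_n(F)\ge cn^{-\beta}$.

We claim that $\lambda_ks_r(F_k)\le Cr^{-\alpha'}$ for all $r\ge1$. This is clear for $r<h_k$ and for $r\ge4m_k$. In between, (6) gives

$$r^{\alpha'}\lambda_ks_r(F_k)\le Cm_k^{\alpha'}h_k^{-\alpha'-1/2}\sqrt{\log2h_k}\le C.$$

Put $r_k=r$ for the $O(\log r)$ indices with $h_k\le r$, and $r_k=0$ otherwise. Then (14) gives $s_n(F)\le C(n/\log n)^{-\alpha'}\le Cn^{-\alpha}$ for large $n$. ∎

### Proof of Theorem 4

*Step 1: The space and the class.* Put $r=T^{10}$ and $L=\lfloor\log n/(20\log T)\rfloor$, so that $5\le L\le T/20$. Let $q$ be a power of two with $nT^7\le q^2<4nT^7$. Then $r^L\le\sqrt n\le q/2$.

The coordinates are the points of $L$ disjoint copies $Z_1,\dots,Z_L$ of $\mathbb F_q^2$. Thus $M=Lq^2\le4nT^8$.

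We build a rooted tree of depth $L$. To the vertices $u$ of depth $l-1$, assign distinct polynomials $P_u$ over $\mathbb F_q$ with zero constant term and degree at most $4r^{l-1}$. The children of $u$ correspond to all vectors in $\{0,\pm1\}^{Z_l}$ that have exactly $r^l$ nonzero entries and are supported on the graph of $P_u+y$ for some $y\in\mathbb F_q$.

Such a vertex has at most $q(2q)^{r^l}\le q^{3r^l}$ children. Hence there are at most $q^{4r^l}$ vertices of depth $l$, and the assignment can be continued. The supports of children of different vertices of depth $l-1$ share at most $4r^{l-1}$ points.

Identify a path from the root to a leaf with the sum $\xi=\xi_1+\dots+\xi_L$ of its vectors. Define

$$f^\xi=\sum_{l=1}^Lr^{-l}\xi_l,\qquad F=\{f^\xi\},\qquad\|v\|=\max_\xi|\xi\cdot v|+\|v\|_1/L .$$

*Step 2: The stochastic error.* Let $Y$ be the set of selected coordinates. Each coordinate belongs to $Y$ with probability
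$$p=1-(1-1/M)^n\ge n/(2M),$$
so $pr\ge T^2/8$. Approximate $f^\xi$ by the Monte-Carlo estimate $f^\xi1_Y/p\in V$. Let $v$ be this estimate minus $f^\xi$, and let $v_l$ be its part on $Z_l$.

The variable $\eta_l=|Y\cap\operatorname{supp}\xi_l|/(pr^l)$ has mean one. The events $\{z\in Y\}$ are negatively correlated, so its variance is at most $1/(pr^l)\le8/T^2$. Also $\|v_l\|_1\le1+\eta_l$ and $\|v_l\|_\infty\le1/(pr^l)$.

Let $\xi'$ be any path, and let $l_0$ be the first level at which it differs from $\xi$ (with $l_0=L+1$ if $\xi'=\xi$).

- For $l<l_0$, we have $\xi'_l\cdot v_l=\eta_l-1$.
- For $l=l_0$, we have $|\xi'_l\cdot v_l|\le2+|\eta_l-1|$.
- For $l>l_0$, the parents differ, so $|\xi'_l\cdot v_l|\le4r^{l-1}/(pr^l)\le32/T^2$.

These bounds hold simultaneously for all $\xi'$. Since $\mathbb E\|v\|_1/L\le2$, we obtain

$$\mathbb E\|v\|\le4+L\sqrt8/T+32L/T^2\le5 .$$

*Step 3: The Kolmogorov width.* Let $\dim U\le Tn$. Apply Lemma 2 with blocks of size one and all thresholds equal to $\theta=1/(2L^4\log4M)$. For large $n$,

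$$|H|\le Tn/\theta\le4nT^6\le q^2/2 .$$

By (12), row $z$ of $S\Pi$ has squared length $\Pi_{zz}/\omega_z\le\theta$.

We choose a path level by level. At a vertex $u$ of depth $l-1$, the $q$ graphs of $P_u+y$ partition $Z_l$. One of them has at least $q/2\ge r^l$ points outside $H$. Put independent signs on $r^l$ of these points to form $\xi_l$. Hoeffding's inequality gives

$$\mathbb P\big(\|S\Pi\xi_l\|_\infty>L^{-2}\big)\le2M\exp\big(-1/(2\theta L^4)\big)=\tfrac12 .$$

Choose a child for which this event does not occur, and continue.

The resulting path satisfies $S\xi=\xi$ and $\|S\Pi\xi\|_\infty\le1/L$. Hence $\ell=S(I-\Pi)\xi=\xi-S\Pi\xi$ annihilates $U$ and has dual norm at most one. Since $\xi\cdot f^\xi=\|f^\xi\|_1=L$,

$$\operatorname{dist}(f^\xi,U)\ge\ell\cdot f^\xi\ge L-1\ge\frac{\log n}{40\log T}. \qquad∎$$
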